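\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\eps}{\epsilon}
\newcommand{\cD}{\mathcal{D}}

\title{The Optimal Careless Coupon Collector\\ on an Arbitrary Undirected Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the careless coupon collector's problem of Cruciani and Dudeja, coupons are drawn at random and may be lost again in every round. We study how soon a careless collector can finish when it chooses its moves. The $n$ coupons lie on the vertices of any connected undirected graph, the collector sees its collection and crosses at most one edge per round, and coupons are lost independently at arbitrary rates $\lambda=(\lambda_v)$.

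We define an explicit quantity $\Psi$, built from a tree problem and a capacitated transport problem. We prove that the optimal expected completion time $T^*$ satisfies
\[
c\,\big(\Psi((1-\eps)\lambda)+\ln n\big)\le \ln T^*\le C\,\big(\Psi((1+\eps)\lambda)+\ln n\big)
\]
for every $\eps\in(0,1/2]$, where $c,C>0$ depend only on $\eps$. The lower bound holds even if all future losses are known. The same bounds hold for a linear programming relaxation of $\Psi$, which is computable in polynomial time and yields a strategy attaining the upper bound. An approximation scheme for $\ln T^*$ would imply $\mathrm{P}=\mathrm{NP}$. We also show that $\Psi$ is a metastable barrier for the number of unrepaired losses, and we derive sharp thresholds, for example on the hypercube. Finally, for independent draws with arbitrary sampling and loss probabilities, we determine the logarithm of the expected completion time up to absolute constant factors.
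\end{abstract}

\section{Introduction}

A collector who draws uniformly among $n$ coupon types holds all of them after about $n\ln n$ draws. Cruciani and Dudeja~\cite{CD} asked what happens if, after each draw, every coupon held is lost with probability $p$. In this Careless Coupon Collector's Problem (CCCP), a loss probability of order $1/n$ already traps the collection far from completion for exponentially long. They proposed CCCP as a tool for designing crawlers, caches and monitoring systems, and left open the case of unequal loss probabilities.

Such systems need not draw at random. They can choose what to repair next, although reaching an item may take time. The design question is then: \emph{given the network and the loss rates, how soon can the best strategy have everything at once?} This is a Markov decision process with $n2^n$ states, whose value is governed by a rare event. We find the logarithm of that value on every connected undirected graph, up to constant factors and an arbitrarily small relative change in the rates.

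\paragraph*{Formal definition of the model}
Let $G$ be a connected undirected graph on a set $V$ of $n\ge2$ vertices, with graph distance $d$. Vertex $v$ carries a coupon with loss probability $p_v\in[0,1)$. We work with the \emph{rates}
\[
\lambda_v:=-\ln(1-p_v),\qquad \lambda(D):=\sum_{v\in D}\lambda_v,\qquad \Lambda:=\lambda(V).
\]
The collector starts at any vertex $X_0$ with $S_0=\emptyset$. In round $t\ge1$ it chooses $X_t$ with $d(X_{t-1},X_t)\le1$, and
\[
S_t=(S_{t-1}\cup\{X_t\})\setminus\{\,v: L_{v,t}=1\,\},
\]
where the $L_{v,t}$ are independent indicators with means $p_v$. A \emph{strategy} chooses $X_t$ from the past positions, the past collections and private randomness. A \emph{clairvoyant} strategy may also use all the $L_{v,t}$, including future ones. We study
\[
T:=\min\{\,t:S_t=V\,\},\qquad T^*(\lambda):=\inf_{\text{strategies}}\E[T].
\]
CCCP is one particular strategy on the complete graph with equal rates.

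\paragraph*{Behavior of the dynamics}
Suppose that the collector finishes at a vertex $o$. For every $t$, the losses of the last $t$ rounds must have been repaired within those same $t$ rounds. Some part of the rates can be handled on this time scale. For the remaining part, the collector can only hope that nothing is lost. Two optimization problems measure that remaining part.

The first asks whether the coupons are \emph{within reach}. It minimizes over sets $D\subseteq V$ and subtrees $K$ of $G$:
\begin{equation}\label{eq:a}
a_o(t):=\min\Big\{\lambda(D):\ o\in K,\ K\text{ has at most $t$ edges},\ \sum_{v\notin D}\lambda_v\,d(v,K)\le1\Big\}.
\end{equation}

The second asks whether the collector can \emph{keep pace}. Think of $f_{uv}$ as the rate at which it travels from a loss at $u$ to a loss at $v$. A symmetric matrix $f$ is a \emph{$t$-transport} if
\[
0\le f_{uv}\le t\lambda_u\lambda_v,\qquad \sum_v f_{uv}\le\lambda_u,\qquad \sum_{u,v}f_{uv}\,d(u,v)\le1 .
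\]
The capacity $t\lambda_u\lambda_v$ expresses that both losses must fall in the same window of $t$ rounds. The last constraint is the speed limit. With $\|f\|:=\sum_{u,v}f_{uv}$, let
\begin{equation}\label{eq:b}
b(t):=\min\{\,\Lambda-\|f\|:\ f\text{ is a $t$-transport}\,\}.
\end{equation}
Both $a_o$ and $b$ are non-increasing in $t$ and at most $\Lambda$. The total amount of luck that the collector needs is
\begin{equation}\label{eq:psi}
\Psi(\lambda):=\min_{o\in V}\ \sum_{t=0}^{n}\big(a_o(t)+b(t)\big).
\end{equation}

Neither term can be omitted. On a path whose ends have rate $1$ and whose other vertices have rate $0$, we have $b(t)=0$ for $t\ge1$, while $a_o(t)\ge1$ for $t<n-2$. On a star with center $o$ whose leaves share a total rate of $3/4$ equally, $a_o$ vanishes, while $\sum_t b(t)=\Theta(n)$.

\paragraph*{Our contributions}
Throughout, $\eps\in(0,1/2]$, and $c,C$ denote positive constants that depend only on $\eps$.
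\begin{itemize}
\item \textbf{Hitting time:} Our main result (Theorem~\ref{thm:main}) is that, for all $G$ and $\lambda$ as above,
\[
c\,\big(\Psi((1-\eps)\lambda)+\ln n\big)\le \ln T^*(\lambda)\le C\,\big(\Psi((1+\eps)\lambda)+\ln n\big).
\]
The lower bound also applies to clairvoyant strategies.

\item \textbf{Metastability:} A collector that is told of every loss event can bring the expected number of unrepaired events down to $C(\Psi((1+\eps)\lambda)+\ln n)$ within $Cn$ rounds. Getting below $c\Psi((1-\eps)\lambda)$ takes any strategy a time exponential in that quantity, up to a factor polynomial in $n$ (Theorem~\ref{thm:meta}).

\item \textbf{Computation:} These bounds remain true for a relaxation of $\Psi$ that is computable in polynomial time. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time estimate achieves them with $c$ and $C$ arbitrarily close to $1$ (Section~\ref{sec:algorithm}).

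\item \textbf{Regimes:} Since the rates change only by a factor $1\pm\eps$, the formula locates sharp thresholds. For instance, on the hypercube with equal rates and $\Lambda=\gamma/\log_2n$, the optimal time is polynomial for fixed $\gamma<2$. For fixed $\gamma>2$ it is $\exp(n^{1-H(1/\gamma)+o(1)})$, where $H$ is the binary entropy (Section~\ref{sec:regimes}).

\item \textbf{Independent draws:} For CCCP itself, with arbitrary sampling and loss probabilities, we find $\ln\E[T]$ up to absolute constant factors (Section~\ref{sec:iid}). This answers the question of~\cite{CD} on unequal losses at the level of the exponent.
\end{itemize}

\paragraph*{Future research directions}
\begin{itemize}
\item Our tours use edges in both directions. We do not have a formula for directed graphs, or for teams of collectors.
\item We do not optimize the dependence on $\eps$, and our bounds do not describe the inside of a critical window.
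\end{itemize}

\subsection{Related work}

The closest results concern uniform draws with equal loss probabilities. Cruciani and Dudeja~\cite{CD} proved metastability and bounds on the hitting time, and gave a mean-field prediction. Long~\cite{Long} found the exact asymptotics and an exponential limit law for fixed $p$, and showed that the mean-field prediction fails there. Attrill and Garoni~\cite{AG} studied a variant in which only the drawn type can be lost. We know of no earlier characterization of the completion time of a collector that chooses its moves.

Repairing random failures in space is a classical subject, usually with long-run average or discounted cost as the objective. Bertsimas and van Ryzin~\cite{BvR} treated waiting times in the plane. Da Costa et al.~\cite{Costa} and Tian and Shone~\cite{TS} developed heuristics for machines on a network. Mari et al.~\cite{Mari} obtained a constant ratio for aggregation on trees with Poisson arrivals. Our objective is the time of a rare event, which those objectives do not measure. For large rates it becomes the minimum latency problem of Blum et al.~\cite{Blum}, and our strategy reverses in time their tours of geometrically growing length.

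Several ingredients have known sources. A fixed tree with detours to random points is standard in a priori routing~\cite{KM,ST}. Patching an optimal assignment into a tour goes back to Karp~\cite{Karp}. Problem~\eqref{eq:b} is a discrete transport problem with capacity constraints, in the sense of Korman and McCann~\cite{KMc}. Our rounding of~\eqref{eq:a} follows Gupta et al.~\cite{GKKRY}. Lemma~\ref{lem:unlikely} is a mean-field bound on a lower tail; see~\cite{KS} for such bounds in another setting. Lemma~\ref{lem:forgive} is in the spirit of Marton's coupling inequalities~\cite{Marton} and of the stochastic control method for Poisson measures~\cite{KL}.

\subsection{Applications}

\paragraph*{Crawlers and caches}
A cache that receives invalidation notices and refetches one item per round is a collector on the complete graph. A crawler that receives change notices and moves along two-way links is a collector on the link graph. In both cases $T$ is the time of the first fully fresh snapshot.

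\paragraph*{Maintenance of networks}
A technician restarts devices that fail independently and report their failures. Here $T$ is the first time at which all devices work. The optimal solutions of~\eqref{eq:a} and~\eqref{eq:b} indicate which devices to stop attending as a planned finishing time approaches.

\section{Preliminaries}

We first replace the losses by Poisson marks. We then prove two lemmas on visiting a Poisson sample with a short walk, one for each side of the main theorem.

\subsection{Some observations on the model}

In each round, let an independent Poisson number of \emph{marks}, of mean $\lambda_v$, land on each vertex $v$ after the move. Set $L_{v,t}=1$ if there is at least one. This gives the correct law. For a crawler, the marks are the individual changes of a page.

\begin{observation}
The value $T^*$ does not change if the collector sees the marks of all past rounds.
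\end{observation}
\begin{proof}
After each round, the collector can privately sample marks from their conditional law given the losses it has just observed. The collection and the sampled marks then evolve with the same joint law as the collection and the true marks.
\end{proof}

From now on strategies may use past marks. A mark that lands on $v$ in round $t\le s$ has \emph{age} $s-t$ at round $s$. It is \emph{repaired} if $v\in\{X_{t+1},\dots,X_s\}$.

\begin{definition}[Backlog]
The backlog $B_s$ is the number of unrepaired marks at the end of round $s$. We set $B_s=\infty$ if $\{X_1,\dots,X_s\}\ne V$.
\end{definition}

Thus $S_s=V$ if and only if $B_s=0$. In particular, $T\ge n$.

\begin{observation}\label{obs:union}
If $\Pr(S_s=V)\le\eta$ for all $s$, then $\E[T]\ge\sum_{s\ge0}(1-s\eta)_+\ge 1/(2\eta)$.
\end{observation}

\subsection{Short walks through Poisson samples}

Let $\Po(\mu)$ be the random multiset $R$ whose multiplicities $R_v$ are independent Poisson variables with means $\mu_v$. We write $R\pm v$ for adding or deleting one point at $v$. For $\phi\ge0$ we have the elementary Mecke identity
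\[
\E[R_v\,\phi(R-v)]=\mu_v\,\E[\phi(R)].
\]
Let $\cD$ be a nonempty family of multisets that is closed under deleting points, and let $Y$ be $\Po(\mu)$ conditioned to lie in $\cD$. Since $R+v\in\cD$ implies $R\in\cD$, the identity gives
\begin{equation}\label{eq:mecke}
\E[Y_v\,\phi(Y-v)]=\mu_v\,\E\big[\phi(Y)\,\mathbf 1\{Y+v\in\cD\}\big].
\end{equation}
Taking $\phi=1$ shows that $\E[Y_v]\le\mu_v$. Taking $\phi(Y)=Y_u$ then shows that the expected number of ordered pairs of distinct points located at $(u,v)$ is at most $\mu_u\mu_v$.

For an integer $h\ge1$, let $\cD_{o,h}$ be the family of multisets that can be visited by a walk from $o$ with at most $h$ steps. The first lemma extracts solutions of~\eqref{eq:a} and~\eqref{eq:b} from a sample conditioned on this event.

\begin{lemma}\label{lem:unlikely}
Let $a_o$ and $b$ be computed for the rates $\lambda^-:=(1-\eps)\lambda$. Then
\[
I:=-\ln\Pr\big(\Po((1-\eps/4)h\lambda)\in\cD_{o,h}\big)\ \ge\ \frac{\eps^2}{12}\Big(h\big(a_o(2h)+b(2h)\big)-1\Big).
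\]
\end{lemma}
\begin{proof}
Write $\cD=\cD_{o,h}$ and $g(\theta):=-\ln\Pr(\Po(\theta h\lambda)\in\cD)\ge0$. By the mean value theorem, some $\theta\in[1-\eps/2,1-\eps/4]$ has $g'(\theta)\le4I/\eps$. Fix it, let $\mu:=\theta h\lambda$, and let $Y$ be $\Po(\mu)$ conditioned on $\cD$. Note that
\[
\lambda^-=\frac{\kappa\mu}{h},\qquad\text{where}\quad \kappa:=\frac{1-\eps}{\theta}\in\Big[\frac12,\,1-\frac\eps2\Big].
\]
Let $D(Y):=\{v:Y+v\notin\cD\}$. Differentiating the Poisson probabilities gives $\theta g'(\theta)=\mu(V)-\E[|Y|]$. Together with~\eqref{eq:mecke}, this yields
\begin{equation}\label{eq:deficit}
\Delta:=\mu(V)-\E[|Y|]=\E[\mu(D(Y))]\le 4I/\eps .
\end{equation}
For each value of $Y$, fix a walk witnessing $Y\in\cD$. List the points of $Y$, with multiplicity, as $y_1,y_2,\dots$ in order of first visit, and put $y_0=o$. Then $\sum_{i\ge1} d(y_{i-1},y_i)\le h$.

\emph{The tree.} By~\eqref{eq:mecke},
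\[
\E\Big[\sum_{v\notin D(Y)}\mu_v\,d(v,Y\cup\{o\})\Big]
=\E\Big[\sum_v Y_v\,d\big(v,(Y-v)\cup\{o\}\big)\Big]\le h,
\]
because $y_i$ contributes at most $d(y_{i-1},y_i)$ to the second sum. By Markov's inequality, the event
\[
\sum_{v\notin D(Y)}\lambda_v^-\,d(v,Y\cup\{o\})\le1
\]
has probability at least $1-\kappa\ge\eps/2$. By~\eqref{eq:deficit}, some outcome in this event has $\mu(D(Y))\le2\Delta/\eps$. The walk of that outcome contains a tree through $o$ and $Y$ with at most $h$ edges. Hence $h\,a_o(2h)\le2\Delta/\eps$.

\emph{The transport.} Let $N_{uv}$ be the expected number of indices $i\ge2$ with $(y_{i-1},y_i)=(u,v)$, and let $F_{uv}:=(N_{uv}+N_{vu})/2$. By the remarks after~\eqref{eq:mecke},
\[
F_{uv}\le\mu_u\mu_v,\qquad \sum_vF_{uv}\le\E[Y_u]\le\mu_u .
\]
Moreover, $\sum_{u,v}F_{uv}d(u,v)\le h$ and $\|F\|\ge\E[|Y|]-1=\mu(V)-\Delta-1$. The matrix $f:=\kappa F/h$ satisfies $f_{uv}\le(h/\kappa)\lambda^-_u\lambda^-_v$, so it is a $2h$-transport for $\lambda^-$. Hence $h\,b(2h)\le\Delta+1$.

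Adding the two bounds gives $h(a_o(2h)+b(2h))\le3\Delta/\eps+1\le12I/\eps^2+1$.
\end{proof}

For the converse we allow slack in the tree constraints, which will be needed for the algorithm. The speed limit of the transport is kept exact.

\begin{definition}[Plan]
A \emph{$t$-plan} at $o$ consists of a tree $K\ni o$ with at most $16t$ edges, a set $D$ with $\sum_{v\notin D}\lambda_vd(v,K)\le16$, and a $t$-transport $f$. Its \emph{cost} is $\lambda(D)+\Lambda-\|f\|$.
\end{definition}

There is always a $t$-plan of cost $a_o(t)+b(t)$.

\begin{lemma}\label{lem:tour}
There is $M=M(\eps)\ge4$ with the following property. Every $t$-plan at $o$ of cost $m$ yields a vector $0\le q\le\lambda$ with $\Lambda-q(V)\le4m$ such that, for every positive $\tau\ge Mt$, the sample $\Po(\tau q)$ is visited by a closed walk from $o$ of expected length at most $(1+\eps/4)\tau$. The walk is found by solving at most $C$ assignment problems.
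\end{lemma}
\begin{proof}
\emph{Pruning.} Set to zero the rows and columns of $f$ indexed by $D$. This removes mass at most $2\lambda(D)$, so now $\Lambda-\|f\|\le2m$. Next, while some row $v$ has a positive sum smaller than $\lambda_v/4$, set row $v$ and column $v$ to zero. Let $Z$ be the set of these rows, let $q$ be the final vector of row sums, and let $m':=\Lambda-q(V)$. Then
\[
\lambda(Z)\le m'\le2m+\lambda(Z)/2,
\]
and therefore $m'\le4m$. Every positive $q_v$ is at least $\lambda_v/4$, and $q$ vanishes on $D$. Hence the pruned matrix satisfies
\begin{equation}\label{eq:pruned}
f_{uv}\le16t\,q_uq_v,\qquad \sum_vq_v\,d(v,K)\le16 .
\end{equation}

\emph{Matching two layers.} Let $k$ be an integer, chosen below, with $\eta:=16k/M\le1$. Split the sample at random into $k$ layers. They are independent copies of $\Po(\sigma q)$, where $\sigma:=\tau/k$. Consider two consecutive layers. For a point $y$ of the first located at $u$ and a point $z$ of the second located at $v$, let
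\[
x_{yz}:=\frac{f_{uv}}{\sigma q_uq_v}\le\eta,\qquad r_y:=\sum_zx_{yz},\qquad r_z:=\sum_yx_{yz},\qquad x'_{yz}:=\frac{x_{yz}}{\max\{1,r_y,r_z\}} .
\]
Then $x'$ is a fractional matching. Its expected length is at most $\sigma\sum_{u,v}f_{uv}d(u,v)\le\sigma$.

We claim that $x'$ nearly covers each point. By the Mecke identity, we may compute with $y$ and $z$ added to the two layers. Then $r_y-x_{yz}$ has mean $\sum_wf_{uw}/q_u=1$ and variance at most $\eta$. So $\E[(r_y-1)_+]\le\eta+\sqrt\eta\le2\sqrt\eta$, and the same holds for $r_z$. Also,
\[
x'_{yz}\ge x_{yz}\big(1-(r_y-1)_+-(r_z-1)_+\big).
\]
Thus a point added at $u$ has expected fractional degree at least
\[
\sum_v\sigma q_v\cdot\frac{f_{uv}}{\sigma q_uq_v}\cdot(1-4\sqrt\eta)=1-4\sqrt\eta ,
\]
where the sum is over the support of $q$. By symmetry, this holds in both layers.

Choose a matching between the two layers that minimizes its length plus the sum of the distances to $K$ of the unmatched points. The bipartite matching polytope is integral, so the minimum is at most the value of $x'$. By~\eqref{eq:pruned}, its expectation is at most
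\[
\sigma+2\cdot4\sqrt\eta\cdot16\sigma=(1+128\sqrt\eta)\,\sigma .
\]

\emph{Patching.} The $k-1$ matchings partition the sample into chains, some of which may be single points. Join consecutive points of each chain by shortest paths, and join both ends of each chain to $K$ by shortest paths. The values of the matchings pay for all these paths, except for one path to $K$ per point of the first or last layer. The exceptions have expected total length at most $32\sigma$.

Add one copy of $K$. The resulting multigraph is connected, and all its vertices of odd degree lie in $K$. Pair them up and add the sum modulo $2$ of the paths of $K$ joining the pairs. All degrees are now even, so there is an Euler tour from $o$. Its expected length is at most
\[
(k-1)(1+128\sqrt\eta)\sigma+32\sigma+32t\le\Big(1+128\sqrt\eta+\frac{32}k+\frac{32}M\Big)\tau .
\]
Choosing first $k$ and then $M$ large enough completes the proof.
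\end{proof}

\section{Metastability}\label{sec:meta}

We now apply the two lemmas on all time scales. The first proposition is a barrier that holds for every strategy.

\begin{proposition}\label{prop:barrier}
Define $\delta\in(0,\eps]$ by $(1-\delta)^2=1-\eps$. There is $c_0=c_0(\eps)>0$ such that, for every strategy, even one that knows all future marks, and for all $s\ge1$ and $k\ge0$,
\[
\Pr(B_s\le k)\le\delta^{-k}\,n^2\,e^{-c_0\Psi((1-\eps)\lambda)} .
\]
\end{proposition}
\begin{proof}
Add independent fictitious marks, with the same rates, in all rounds $t\le0$. Let $Q:=\lceil4/\delta\rceil$ and $J:=\lfloor\log_Qn\rfloor$. For $1\le j\le J$, \emph{block} $j$ consists of the marks whose age at round $s$ is in $[Q^{j-1},Q^j)$. Call a configuration of marks \emph{clearable} if it has no mark of age $0$ and there is a vertex $o$ such that block $j$ lies in $\cD_{o,Q^j}$ for every $j$.

Suppose that $B_s<\infty$, and follow the walk backwards from $o=X_s$. A repaired mark of age $h$ is reached within $h$ steps. So is a fictitious mark, since its age is at least $s$ and the walk has visited every vertex. No mark of age $0$ is repaired. Hence every set of repaired and fictitious marks is clearable.

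Now delete each mark independently with probability $\delta$. On the event $B_s\le k$, all unrepaired marks are deleted with probability at least $\delta^k$. The surviving marks are Poisson with rates $\lambda':=(1-\delta)\lambda$. Therefore
\[
\delta^k\Pr(B_s\le k)\le\Pr(\text{marks with rates $\lambda'$ are clearable}).
\]
The right-hand side does not depend on the strategy.

Let $m_o:=a_o+b$, computed for the rates $(1-\delta)\lambda'=(1-\eps)\lambda$. The blocks are independent, and block $j$ spans at least $(1-\delta/4)Q^j$ rounds. Apply Lemma~\ref{lem:unlikely} with $\delta$ and $\lambda'$ in place of $\eps$ and $\lambda$. The last probability is then at most
\[
\sum_{o\in V}\exp\Big(J-\lambda'(V)-\frac{\delta^2}{12}\sum_{j=1}^JQ^jm_o(2Q^j)\Big).
\]
Since $m_o$ is non-increasing and at most $2\lambda'(V)$,
\[
\Psi((1-\eps)\lambda)\le\sum_{t=0}^nm_o(t)\le4Q\,\lambda'(V)+2Q\sum_{j=1}^JQ^jm_o(2Q^j).
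\]
As $e^J\le n$, the claim follows with $c_0:=\delta^2/(24Q)$.
\end{proof}

The matching strategy works in stages that shrink slowly. Each stage tries to repair the marks of the stage before it.

\begin{proposition}\label{prop:attempt}
Fix $o$. For $0\le t\le n$, suppose that we have a $t$-plan at $o$ of cost $m(t)$ for the rates $\lambda^+:=(1+\eps)\lambda$. Then there is a strategy of fixed length $s\le Cn$ that, under the rates $\lambda$ and from any position and collection, ends with the full collection with probability at least
\[
n^{-C}\exp\Big(-C\sum_{t=0}^nm(t)\Big).
\]
\end{proposition}
\begin{proof}
A $t$-plan is also a $(t+1)$-plan, so we may assume that $m$ is non-increasing. Let
\[
\ell_0:=\lceil8/\eps\rceil,\qquad \ell_{j}:=\lfloor(1+\eps/4)\ell_{j-1}\rfloor\ge(1+\eps/8)\ell_{j-1},
\]
and let $J$ be the first index with $\ell_J\ge3n$. Then $J\le C\ln n$ and $s:=\sum_{j=0}^J\ell_j\le Cn$. The strategy runs stages $J,J-1,\dots,0$ in this order. Stage $j$ lasts exactly $\ell_j$ rounds and ends at $o$, where the collector waits if it has time to spare. In stage $J$ the collector walks to $o$ and traverses a spanning tree of $G$.

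Let $\tau_j:=\ell_j/(1+\eps)$, so that the marks of stage $j$ form a sample $\Po(\tau_j\lambda^+)$. For $1\le j\le J$ let $t_j:=\lfloor\tau_j/M\rfloor$. We have $t_j\le n$, because $\ell_j\le4n$. Let $q$ be the vector that Lemma~\ref{lem:tour} gives for the $t_j$-plan. At the end of stage $j$, the collector retains each mark of that stage at $v$ with probability $q_v/\lambda_v^+$, and drops it otherwise. In stage $j-1$ it follows the walk of Lemma~\ref{lem:tour} through the retained marks, provided that this walk has length at most $\ell_{j-1}$. Otherwise it waits at $o$.

The probability that no mark of stage $j$ is dropped is at least $e^{-4\tau_jm(t_j)}$. The retained marks are independent of the dropped ones, and their walk has expected length at most
\[
(1+\eps/4)\tau_j\le\frac{(1+\eps/4)^2}{1+\eps}\,\ell_{j-1}\le(1-\eps/4)\,\ell_{j-1}.
\]
By Markov's inequality, the walk fits into stage $j-1$ with probability at least $\eps/4$.

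If no mark is dropped, all walks fit, and no mark lands in stage $0$, then the collection is full at the end. The events for different stages are independent. So the probability of success is at least
\[
(\eps/4)^J\exp\Big(-\ell_0\Lambda-4\sum_{j=1}^J\tau_jm(t_j)\Big).
\]
A $0$-transport is zero, so $\Lambda\le m(0)$. Finally, $\tau_j-\tau_{j-1}\ge\eps\tau_j/9$, and hence
\[
\sum_{j=1}^J\tau_jm(t_j)\le\frac{9M}{\eps}\sum_{j=1}^J\int_{\tau_{j-1}/M}^{\tau_j/M}m(\lfloor x\rfloor)\,dx\le\frac{9M}\eps\sum_{t=0}^nm(t).\qedhere
\]
\end{proof}

This strategy succeeds rarely. The next lemma converts a rare complete success into a small expected backlog at slightly lower rates.

\begin{lemma}\label{lem:forgive}
Let $\delta\in(0,1)$. If some strategy has $\Pr(S_s=V)\ge e^{-I}$ under the rates $\lambda$, then some strategy that sees past marks has $\E[B_s]\le I/\delta$ under the rates $(1-\delta)\lambda$.
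\end{lemma}
\begin{proof}
Give the marks of round $t$ independent uniform arrival times in $(t-1,t)$, and let the move of round $t$ take place at time $t-1$. Let $u_z(x,Z)$ be the optimal probability, under the rates $\lambda$, of having no missing coupon at time $s$, given position $x$ and missing set $Z$ at time $z$.

We have $u_s(x,Z)=\mathbf 1\{Z=\emptyset\}$. Going backwards in time, a move replaces $u(x,Z)$ by the maximum of $u(y,Z\setminus\{y\})$ over the admissible $y$. An interval without moves replaces it by an average over the marks added to $Z$. Both operations preserve monotonicity, so $u$ is non-increasing in $Z$. Where $u>0$, put
\[
\rho_v:=\frac{u_z(x,Z\cup\{v\})}{u_z(x,Z)}\in[0,1].
\]
Between moves, the backward equation reads $\partial_z\ln u=\sum_v\lambda_v(1-\rho_v)$.

Under the rates $(1-\delta)\lambda$, the collector maintains a set $Z$, initially $V$. It makes the moves that are optimal for $Z$ and removes the visited vertices from $Z$. When a mark lands on $v$, it adds $v$ to $Z$ if $\rho_v\ge1-\delta$, and otherwise \emph{ignores} the mark.

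Along this process, moves leave $u$ unchanged and each mark multiplies it by at least $1-\delta$. In between, $u$ does not decrease. So $u$ stays positive, which forces $Z=\emptyset$ and $u=1$ at time $s$. It follows that every vertex has been visited and that $B_s$ is at most the number of ignored marks.

The drift and the jumps of $\ln u$ are bounded, so Dynkin's formula gives
\[
I\ge\E\int_0^s\sum_v\lambda_v\Big(1-\rho_v+(1-\delta)\,\mathbf 1\{\rho_v\ge1-\delta\}\ln\rho_v\Big)\,dz .
\]
If $\rho_v\ge1-\delta$, the bracket is non-negative, since $\ln(1/\rho_v)\le(1-\rho_v)/\rho_v$. Otherwise it exceeds $\delta$. Hence the right-hand side is at least $\delta$ times the expected number of ignored marks.
\end{proof}

\begin{theorem}[Metastable backlog]\label{thm:meta}
Let $\Psi^\pm:=\Psi((1\pm\eps)\lambda)$.
\begin{enumerate}
\item There are a strategy that sees past marks and a round $s\le Cn$ with $\E[B_s]\le C(\Psi^++\ln n)$.
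\item For every strategy, even one that knows all future marks, and every $W\in\mathbb N$,
\[
\Pr\big(\exists s\le W:\ B_s\le c\Psi^-\big)\le Wn^2e^{-c\Psi^-}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For the first part, apply Proposition~\ref{prop:attempt} to the rates $\sqrt{1+\eps}\,\lambda$, with $\sqrt{1+\eps}-1$ in place of $\eps$ and with the plans that attain $\Psi^+$. Then apply Lemma~\ref{lem:forgive} with $1-\delta=1/\sqrt{1+\eps}$.

For the second part, take $\delta$ and $c_0$ from Proposition~\ref{prop:barrier} and set $c:=c_0/(1+\ln(1/\delta))$. Apply that proposition with $k=c\Psi^-$ and sum over $s\le W$.
\end{proof}

\section{Hitting time}

Section~\ref{sec:bounds} contains the main theorem and Section~\ref{sec:algorithm} its algorithmic form. Section~\ref{sec:regimes} evaluates the bounds on symmetric graphs, and Section~\ref{sec:iid} treats independent draws.

\subsection{Asymptotic bounds}\label{sec:bounds}

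\begin{theorem}[Optimal hitting time]\label{thm:main}
For every $\eps\in(0,1/2]$ there are $c,C>0$ such that, for every connected undirected graph on $n\ge2$ vertices, every starting vertex and all rates $\lambda\ge0$,
\[
c\,\big(\Psi((1-\eps)\lambda)+\ln n\big)\le \ln T^*(\lambda)\le C\,\big(\Psi((1+\eps)\lambda)+\ln n\big).
\]
The lower bound also holds for clairvoyant strategies.
\end{theorem}
\begin{proof}
Proposition~\ref{prop:barrier} with $k=0$ and Observation~\ref{obs:union} show that every clairvoyant strategy has
\[
\ln\E[T]\ge c_0\Psi((1-\eps)\lambda)-3\ln n .
\]
Adding four times the inequality $\ln\E[T]\ge\ln n$ gives the lower bound.

For the upper bound, take the vertex $o$ and the plans that attain $\Psi((1+\eps)\lambda)$. Repeat the strategy of Proposition~\ref{prop:attempt} until it succeeds. This takes at most $Cn\cdot n^Ce^{C\Psi((1+\eps)\lambda)}$ rounds in expectation.
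\end{proof}

\subsection{Computation}\label{sec:algorithm}

Problem~\eqref{eq:b} is already a linear program, so only~\eqref{eq:a} has to be relaxed.

\begin{theorem}\label{thm:algorithm}
There is a quantity $\hat\Psi\le\Psi$ such that Theorems~\ref{thm:meta} and~\ref{thm:main} hold with $\hat\Psi$ in place of $\Psi$. For rational rates, $\hat\Psi$ and a sequence of plans of total cost at most $2\hat\Psi$ can be computed in polynomial time.
\end{theorem}
\begin{proof}
Let $N_r(v)$ be the ball of radius $r$ around $v$, and let $\partial U$ be the set of edges leaving $U$. Define $\hat a_o(t)$ as the minimum of $\sum_v\lambda_vz_v$ over non-negative variables $x_e$, $z_v$ and $y_{v,r}$, with $0\le r<n$, subject to
\begin{gather*}
\sum_ex_e\le t,\qquad \sum_{v,r}\lambda_v\,r\,y_{v,r}\le1,\qquad z_v+\sum_ry_{v,r}=1\quad\text{for all }v,\\
x(\partial U)\ge\sum_{i\le r}y_{v,i}\quad\text{whenever } N_r(v)\subseteq U\subseteq V\setminus\{o\}.
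\end{gather*}
The cut constraints can be written with flows, so this program is solvable in polynomial time. A solution $(K,D)$ of~\eqref{eq:a} gives a feasible point: take $x=\mathbf 1_K$, $z=\mathbf 1_D$, and $y_{v,d(v,K)}=1$ for $v\notin D$. Hence $\hat a_o\le a_o$.

Define $\hat\Psi$ by~\eqref{eq:psi} with $\hat a_o$ in place of $a_o$. Since $\hat\Psi\le\Psi$, Proposition~\ref{prop:barrier} holds for $\hat\Psi$, and the lower bounds follow. For the upper bounds, by Proposition~\ref{prop:attempt}, it suffices to round an optimal solution into a $t$-plan of cost at most $2\hat a_o(t)+b(t)$.

Let $D:=\{v:z_v>1/2\}$, so that $\lambda(D)\le2\hat a_o(t)$. For $v\notin D$, let $r_v$ be the least $r$ with $\sum_{i\le r}y_{v,i}\ge1/4$. Then also $\sum_{i\ge r_v}y_{v,i}\ge1/4$, and therefore $\sum_{v\notin D}\lambda_vr_v\le4$.

Scan the vertices $v\notin D$ with $d(o,v)>2r_v$ in non-decreasing order of $r_v$. Make $v$ a \emph{center} if $N_{2r_v}(v)$ is disjoint from $N_{2r_w}(w)$ for every earlier center $w$. Every $v\notin D$ is then within distance $4r_v$ of $o$ or of a center. So any tree $K$ through $o$ and the centers satisfies $\sum_{v\notin D}\lambda_vd(v,K)\le16$.

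To find a small such tree, contract the ball $N_{r_w}(w)$ of each center $w$ to a terminal, and let $o$ be a terminal too. The vector $4x$ gives weight at least $1$ to every cut that separates two terminals. The algorithm of Goemans and Williamson~\cite{GW} finds a tree through the terminals whose number of edges is at most twice the total weight of any such vector. We obtain a tree with at most $8t$ edges, and we may assume that its leaves are terminals.

Undo the contractions, and extend each tree edge that leaves $N_{r_w}(w)$ to $w$, using at most $r_w$ further edges. The branch behind that edge reaches another terminal, so it contains at least $r_w$ edges inside $N_{2r_w}(w)$. Distinct branches at $w$ are edge-disjoint, and the balls $N_{2r_w}(w)$ are disjoint. Thus the extensions add at most $8t$ edges in total. A spanning tree of the result is the required $K$.
\end{proof}

The constant factors in the exponent cannot be removed by any efficient method.

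\begin{proposition}
Unless $\mathrm P=\mathrm{NP}$, there is $\gamma>0$ such that no polynomial-time algorithm, given $G$ and $\lambda$, always outputs a number between $(1-\gamma)\ln T^*((1-\gamma)\lambda)$ and $(1+\gamma)\ln T^*((1+\gamma)\lambda)$.
\end{proposition}
\begin{proof}
For some $\beta>0$, it is NP-hard to distinguish $m$-vertex graphs with a Hamiltonian path from those in which every ordering of the vertices has at least $\beta m$ non-adjacent consecutive pairs~\cite{PY,KMR}. Add to such a graph a hub of rate $0$, adjacent to all vertices. Give the original vertices a common rate $\theta\in[1/2,2]$.

In an ordering $v_1,\dots,v_m$ of the original vertices, the \emph{latency} of $v_i$ is $\sum_{j<i}d(v_j,v_{j+1})$. Let $A$ be the minimum total latency. Then $A=\binom m2$ in the first case, and $A\ge\binom m2+\beta^2m^2/2$ in the second.

Visiting the hub and then following an optimal ordering backwards takes $O(m)$ rounds, and succeeds with probability at least $e^{-\theta(A+m)}$. Conversely, suppose that $S_s=V$, and order the original vertices by last visit, most recent first. Each of them has then been free of marks for at least as many final rounds as its latency. A union bound over orderings gives $\Pr(S_s=V)\le m!\,e^{-\theta A}$. Hence $\ln T^*=\theta A+O(m\ln m)$, and for small $\gamma$ the output would distinguish the two cases.
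\end{proof}

\subsection{Regimes on vertex-transitive graphs}\label{sec:regimes}

Let $G$ be vertex-transitive. Let $\bar d(k)$ be the average distance from a vertex to its $k$ nearest vertices, itself included, and put
\[
k(x):=\max\{\,1\le k\le n:\ x\,\bar d(k)\le1\,\}.
\]

\begin{corollary}\label{cor:transitive}
If $G$ is vertex-transitive and all rates equal $\Lambda/n$, with $0<\Lambda\le2$, then
\[
c\,\Big(\frac{n}{k((1-\eps)\Lambda)}+\ln n\Big)\le\ln T^*\le C\,\Big(\frac{n}{k((1+\eps)\Lambda)}+\ln n\Big).
\]
\end{corollary}
\begin{proof}
\emph{Upper bound.} Let $x:=(1+\eps)\Lambda\le3$, $k:=k(x)$ and $r:=2/x$. By Markov's inequality, every ball of radius $r$ has at least $k/2$ vertices. So a maximal set of vertices with pairwise distances above $2r$ has at most $2n/k$ elements. Every vertex is within distance $2r$ of this set, so its elements can be connected by paths of length at most $4r+1\le11/x$. We get a tree $K$ with at most $22n/(kx)$ edges and with $\sum_v(x/n)d(v,K)\le4$. Fix $o\in K$.

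Let $\chi(j)\in[0,1]$ be the fraction of the sphere of radius $j$ that lies among the $k$ nearest vertices. The matrix
\[
f_{uv}:=\frac{x}{nk}\,\chi(d(u,v))
\]
has row sums $x/n$, and $\sum_{u,v}f_{uv}d(u,v)=x\bar d(k)\le1$. For $t\ge2n/(kx)$, the triple $(K,\emptyset,f)$ is therefore a $t$-plan of cost $0$. For smaller $t$, use $(\{o\},V,0)$, of cost $2x$. The total cost is at most $4n/k+6$. Repeating the strategy of Proposition~\ref{prop:attempt} gives the bound.

\emph{Lower bound.} Let $x:=(1-\eps)\Lambda$ and $k:=k(x)$. If $k=n$, the claim follows from $T\ge n$. Otherwise $\bar d(k+1)>1/x$, so a ball of radius $1/x$ has at most $k<n$ vertices. By connectivity, $k\ge1/x\ge1/\Lambda$.

Consider a $t$-transport for the rates $(1-\eps/2)\Lambda/n$. Pairs at distance at most $1/x$ carry mass at most $kt\Lambda^2/n$, by the capacities. The other pairs carry mass at most $x$, by the speed limit. Hence $b(t)\ge\eps\Lambda/4$ for all $t\le\eps n/(4k\Lambda)$, and this range lies in $[0,n]$. So $\Psi((1-\eps/2)\lambda)\ge\eps^2n/(16k)$. Now apply Theorem~\ref{thm:main} with $\eps/2$.
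\end{proof}

We obtain the following regimes for equal rates with $\Lambda\le2$, as $n\to\infty$.
\begin{enumerate}
\item \textbf{Complete graph:} Here $\bar d(k)=1-1/k$. The optimal time is polynomial for fixed $\Lambda<1$, and is $e^{\Theta(n)}$ for fixed $\Lambda>1$.

\item \textbf{Torus of fixed dimension $m$:} Here $\bar d(k)=\Theta(k^{1/m})$ for $k\ge2$, so $\ln T^*=\Theta(n\Lambda^m+\ln n)$. The optimal time is polynomial exactly when $\Lambda=O\big((\frac{\ln n}{n})^{1/m}\big)$.

\item \textbf{Hypercube with $n=2^m$:} Let $\Lambda=\gamma/m$ with $\gamma$ fixed. Since $\bar d(n)=m/2$, the optimal time is polynomial for $\gamma<2$. For $\alpha<1/2$, a Hamming ball of radius $\alpha m$ has $n^{H(\alpha)+o(1)}$ vertices, at average distance $(\alpha+o(1))m$ from its center. Letting $\eps\to0$ after $n\to\infty$ gives, for $\gamma>2$,
\[
T^*=\exp\big(n^{1-H(1/\gamma)+o(1)}\big).
\]
\end{enumerate}

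\subsection{Independent draws}\label{sec:iid}

For comparison, we return to a collector without control. In each round it draws coupon $v$ with probability $w_v>0$, independently of everything else. Define
\[
\Phi_1:=\sum_v\ln\Big(1+\frac{\lambda_v}{w_v}\Big),\qquad \Phi_2:=\sum_{u,v}\min\{\lambda_u,\lambda_v\},\qquad \Phi:=\Phi_1+\Phi_2 .
\]
The first term plays the role of the mean-field exponent of~\cite{CD}. The second reflects that only one coupon is drawn per round. It extends to unequal rates the cost of the ordered climb in~\cite{Long}.

\begin{proposition}
For $n\ge2$ and independent draws, $\ln\E[T]=\Theta\big(\Phi+\ln(1/w_{\min})\big)$ with absolute constants, where $w_{\min}:=\min_vw_v$.
\end{proposition}
\begin{proof}
Extend the draws to the infinite past and read them backwards from round $s$. Let $\tau_v\ge1$ be the position of the first $v$, and let $\pi:=\E[\exp(-\sum_v\lambda_v\tau_v)]$. Then
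\[
\pi-ne^{-sw_{\min}}\le\Pr(S_s=V)\le\pi .
\]
For an ordering $\sigma$ of $V$, let $U_i:=\{\sigma_i,\dots,\sigma_n\}$. Summing over the order of first appearance and over the waiting times gives
\[
\pi=\sum_\sigma\prod_{i=1}^n\frac{w_{\sigma_i}}{e^{\lambda(U_i)}-1+w(U_i)} .
\]
Let $g:=w+\lambda$. The $i$-th denominator lies between $g(U_i)$ and $g(U_i)e^{\lambda(U_i)}$. The products $\prod_ig_{\sigma_i}/g(U_i)$ form a probability distribution on orderings, namely the order of independent exponential variables with rates $g_v$. Writing $\E_\sigma$ for the corresponding expectation, Jensen's inequality gives
\[
\exp\Big(-\Phi_1-\E_\sigma\Big[\sum_i\lambda(U_i)\Big]\Big)\le\pi\le e^{-\Phi_1}.
\]
Since $\lambda_v/g_v\le\ln(1+\lambda_v/w_v)$, we have
\[
\E_\sigma\Big[\sum_i\lambda(U_i)\Big]=\Lambda+\sum_{u\ne v}\frac{\lambda_vg_u}{g_u+g_v}\le\Lambda+\sum_{u\ne v}\Big(\frac{\lambda_vw_u}{g_v}+\min\{\lambda_u,\lambda_v\}\Big)\le\Phi .
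\]
Also, the $\tau_v$ are distinct positive integers, so $\sum_v\lambda_v\tau_v\ge\Phi_2/2$. Altogether, $e^{-2\Phi}\le\pi\le e^{-\Phi/3}$.

Observation~\ref{obs:union} now gives $\E[T]\ge e^{\Phi/3}/2$, and clearly $\E[T]\ge1/w_{\min}\ge n$. For the upper bound, split time into blocks of $s:=\lceil(2\Phi+\ln2n)/w_{\min}\rceil$ rounds. Whatever the initial collection, a block ends with the full collection with probability at least $e^{-2\Phi}/2$. Hence $\E[T]\le2se^{2\Phi}$.
\end{proof}

With equal rates we have $\Phi_2=n\Lambda$. So no sampling distribution finishes in polynomial expected time unless $\Lambda=O(\frac{\ln n}{n})$. A collector that chooses its moves on the complete graph does so for every fixed $\Lambda<1$.

\begin{thebibliography}{99}

\bibitem{AG} L.~J. Attrill and T.~M. Garoni. The clumsy coupon collector's problem. arXiv:2605.14206, 2026.

\bibitem{BvR} D.~J. Bertsimas and G.~van Ryzin. A stochastic and dynamic vehicle routing problem in the Euclidean plane. \emph{Operations Research}, 39(4), 1991.

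\bibitem{Blum} A.~Blum, P.~Chalasani, D.~Coppersmith, B.~Pulleyblank, P.~Raghavan, and M.~Sudan. The minimum latency problem. In \emph{STOC}, 1994.

\bibitem{CD} E.~Cruciani and A.~Dudeja. The careless coupon collector's problem. arXiv:2602.20705, 2026.

\bibitem{Costa} P.~da Costa, P.~Verleijsdonk, S.~Voorberg, A.~Akcay, S.~Kapodistria, W.~van Jaarsveld, and Y.~Zhang. Policies for the dynamic traveling maintainer problem with alerts. arXiv:2105.15119, 2021.

\bibitem{GW} M.~X. Goemans and D.~P. Williamson. A general approximation technique for constrained forest problems. \emph{SIAM Journal on Computing}, 24(2), 1995.

\bibitem{GKKRY} A.~Gupta, J.~Kleinberg, A.~Kumar, R.~Rastogi, and B.~Yener. Provisioning a virtual private network: a network design problem for multicommodity flow. In \emph{STOC}, 2001.

\bibitem{KM} D.~R. Karger and M.~Minkoff. Building Steiner trees with incomplete global knowledge. In \emph{FOCS}, 2000.

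\bibitem{KMR} D.~R. Karger, R.~Motwani, and G.~D.~S. Ramkumar. On approximating the longest path in a graph. \emph{Algorithmica}, 18(1), 1997.

\bibitem{Karp} R.~M. Karp. A patching algorithm for the nonsymmetric traveling-salesman problem. \emph{SIAM Journal on Computing}, 8(4), 1979.

\bibitem{KL} B.~Klartag and J.~Lehec. Poisson processes and a log-concave Bernstein theorem. \emph{Studia Mathematica}, 247, 2019.

\bibitem{KMc} J.~Korman and R.~J. McCann. Optimal transportation with capacity constraints. \emph{Transactions of the American Mathematical Society}, 367(3), 2015.

\bibitem{KS} G.~Kozma and W.~Samotij. Lower tails via relative entropy. \emph{Annals of Probability}, 51(2), 2023.

\bibitem{Long} C.~D. Long. Clumsy and careless: stationary-entry flux in non-monotone coupon collectors. arXiv:2605.14511, 2026.

\bibitem{Mari} M.~Mari, M.~Paw{\l}owski, R.~Ren, and P.~Sankowski. Online multi-level aggregation with delays and stochastic arrivals. arXiv:2404.09711, 2024.

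\bibitem{Marton} K.~Marton. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. \emph{Annals of Probability}, 24(2), 1996.

\bibitem{PY} C.~H. Papadimitriou and M.~Yannakakis. The traveling salesman problem with distances one and two. \emph{Mathematics of Operations Research}, 18(1), 1993.

\bibitem{ST} D.~Shmoys and K.~Talwar. A constant approximation algorithm for the a priori traveling salesman problem. In \emph{IPCO}, 2008.

\bibitem{TS} D.~Tian and R.~Shone. Dynamic repair and maintenance of heterogeneous machines dispersed on a network: a rollout method for online reinforcement learning. arXiv:2602.19277, 2026.

\end{thebibliography}

\end{document}
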